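# A Phase Transition in Multiscale Quantile Regression with Local Error Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimator MUSCLE (Liu and Li, 2024) divides serial data into as few segments as possible, subject to every segment passing its own multiscale test of level $\alpha$. We ask whether the number of spurious change points stays bounded as the sample size $n$ grows with $\alpha$ fixed. We derive the limit law of this number and show that it has a phase transition at a universal level $\alpha_c\in(0,1)$. Below $\alpha_c$ the number is bounded in probability. Above $\alpha_c$ it diverges with positive probability, and for $\alpha$ close to one pure noise produces $n^{1-\eta}$ change points, with $\eta$ arbitrarily small. For weaker scale penalties, including the classical scan, we solve the problem exactly. The critical level is then $1-1/e$, the limit law is of Borel–Tanner type, and the growth exponent above the critical level solves an explicit equation. As a consequence, the false positive bounds stated for MUSCLE do not hold at all levels. We prove a finite sample substitute for small levels.

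## 1 Introduction

Multiscale segmentation estimates a step function by the simplest candidate that a multiscale test does not reject. In SMUCE (Frick et al., 2014) and its quantile version MQS (Vanegas et al., 2022), one test of level $\alpha$ is applied to the whole candidate. This is conservative when there are many changes. FDRSeg (Li et al., 2016) and MUSCLE (Liu and Li, 2024) therefore apply a separate test of level $\alpha$ to each segment, and rely on the minimization of the number of segments to limit false detections.

Since $\alpha$ is then read as a tolerated proportion of false detections, it is kept fixed and is often large. Liu and Li (2024) use values up to $0.5$ and suggest comparing several. Their consistency theory, however, requires $\alpha\to0$. We study fixed $\alpha$ and ask: *can pure noise always be divided into a bounded number of segments that pass their own tests?*

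### 1.1 Quantile segmentation model

**Model 1.** Fix $\beta\in(0,1)$ and a step function $f=\sum_{k=0}^K\theta_k\mathbf 1_{[\tau_k,\tau_{k+1})}$ with $0=\tau_0<\dots<\tau_{K+1}=1$ and $\theta_k\ne\theta_{k+1}$. We observe
$$Z_i=f\big((i-1)/n\big)+\varepsilon_i,\qquad i=1,\dots,n.$$
The $\varepsilon_i$ are i.i.d. with a continuous distribution function $F$, and $0$ is the only solution of $F(x)=\beta$.

This is a special case of the model of Liu and Li (2024). The effects described below need no heterogeneous noise and no weak signal.

### 1.2 Local error control

Under global error control, every subinterval of an accepted segment is accepted. Under local error control this fails, because the scale penalty refers to the length of the segment. For example, a fluctuation over 20 observations receives the penalty $3.8$ in a segment of length $10^4$, and only $3.1$ in a segment of length $10^3$.

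A spurious change point shortens two segments. Fluctuations that were tolerated before may then become significant and force further change points. We have to decide whether the best placement of change points can stop this cascade.

### 1.3 Our contribution and related work

Let $\hat K_n$ be the number of change points reported by MUSCLE. For every $\alpha$ we identify the limit law of $\hat K_n-K$, which may put mass at infinity (Theorem 1). There is a universal $\alpha_c\in(0,1)$ such that this mass vanishes for $\alpha<\alpha_c$ and is positive for $\alpha>\alpha_c$ (Theorem 2). The two phases are quantified by a finite sample bound for small $\alpha$ (Theorem 3) and by nearly linear growth for large $\alpha$ (Theorem 4). For weaker scale penalties we determine the critical level, the limit law and the growth exponent (Theorem 5). The limit of the false discovery rate follows in both cases (Corollary 6).

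Global error control has no such transition, as MQS satisfies $\mathbb P(\hat K_n>K+k)\le\alpha^{\lfloor k/2\rfloor+1}$ at every level (Vanegas et al., 2022, Theorem 1.1). For local error control, earlier work states upper bounds only. Li et al. (2016) treat FDRSeg for $\alpha<1/3$. Liu and Li (2024) state a geometric bound for all $\alpha\in(0,1)$, which our results contradict (Section 3.3). Runge et al. (2026) study the computation of smallest partitions under general validity tests, and Davis and Walther (2026) control a false discovery rate for intervals with a different procedure. Recursive splitting at a fixed threshold has been compared with Galton–Watson trees, for instance by Devroye and Hamdan (2022). That analysis follows one splitting rule, whereas a lower bound for MUSCLE must hold for all partitions at once.

Several of our tools are borrowed. The split into three pieces in Lemma 8 is adapted from Li et al. (2016), and the sparse interval system from Rivera and Walther (2013). The random Cantor set in the proof of Theorem 4 is in the spirit of Mandelbrot (1972). Poisson approximation of scan statistics goes back at least to Siegmund and Venkatraman (1995), and additive martingales are standard in fragmentation theory (Bertoin, 2006). Limit laws of Borel type also occur in stepwise multiple testing (Finner and Roters, 2002).

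### 1.4 Outline and notation

Section 2 defines the estimators and a Brownian counterpart. Section 3 states the results, and Section 4 discusses them. All proofs are in the Appendix.

We write $[m]=\{1,\dots,m\}$ and $\operatorname{pen}(x)=\sqrt{2\log(ex)}$. For an interval $I$, $|I|$ is its cardinality if it consists of indices and its length if it is real. The symbol $\lesssim$ hides constants that do not depend on the sample size. "With high probability" (w.h.p.) means with probability tending to one.

## 2 Methodology

### 2.1 MUSCLE

For an index interval $J$, let $\overline W_J(\theta)$ be the average of $\mathbf 1\{Z_i\le\theta\}$ over $i\in J$. Put
$$L_J(\theta)=|J|\operatorname{kl}\big(\overline W_J(\theta)\big),\qquad R_J(\theta)=\operatorname{sign}\big(\overline W_J(\theta)-\beta\big)\sqrt{2L_J(\theta)},$$
where $\operatorname{kl}(p)=p\log\frac p\beta+(1-p)\log\frac{1-p}{1-\beta}$. Note that $R_J(\theta)$ is nondecreasing in $\theta$. The multiscale statistic is
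$$T_I(\theta)=\max_{J\subseteq I}\big\{|R_J(\theta)|-\operatorname{pen}(|I|/|J|)\big\}.$$
Without the argument $\theta$, these symbols denote the same quantities computed from the i.i.d. Bernoulli$(\beta)$ variables $W_i=\mathbf 1\{\varepsilon_i\le0\}$. The local quantile $q_\alpha(m)$ is the smallest $q$ with $\mathbb P(T_{[m]}>q)\le\alpha$.

An interval $I$ is *feasible* if $T_I(\theta)\le q_\alpha(|I|)$ for some $\theta$. A set $D\subseteq I$ is *admissible* if all runs (maximal subintervals) of $I\setminus D$ are feasible. Let $\Delta(I)$ be the smallest size of an admissible set. MUSCLE places its change points at sampling points and tests the interior of each segment, which omits the first observation. Hence
$$\hat K_n=\Delta(\{2,\dots,n\}).$$
Our results hold for every choice among the minimal segmentations.

### 2.2 A Brownian counterpart

Let $B$ be a standard Brownian motion, and put $z_J=(B(t)-B(s))/\sqrt{t-s}$ for $J=[s,t)$. For $I\subseteq[0,1)$ and a slope $v\in\mathbb R$, define
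$$T^B_I(v)=\sup_{J\subseteq I}\Big\{\big|z_J+v\sqrt{|J|}\big|-\operatorname{pen}(|I|/|J|)\Big\}.$$
Then $T_\infty=T^B_{[0,1)}(0)$ is the statistic of Dümbgen and Spokoiny (2001). Let $q_\alpha$ be its $(1-\alpha)$-quantile. Let $Q_k$ be the infimum of $\max_jT^B_{I_j}(v_j)$ over all partitions of $[0,1)$ into at most $k+1$ intervals $I_j$ and all slopes $v_j$. The Brownian number of change points is
$$N_\alpha=\inf\{k\ge0:Q_k\le q_\alpha\}\in\{0,1,\dots,\infty\}.$$

### 2.3 Weaker scale penalties

Scan statistics can be calibrated in several ways (Walther and Perry, 2022). For $\rho\in[0,1)$ we define *$\rho$-MUSCLE* by replacing $T_I(\theta)$, in both the constraint and the local quantiles, with
$$\max_{J\subseteq I}\big\{L_J(\theta)-\rho\log(e|I|/|J|)+U_{\min J}\big\}.$$
The $U_i$ are independent of the data and i.i.d. uniform on $[0,u]$, where $u\in(0,1]$ is fixed and may be arbitrarily small. They break ties, so that each test has size exactly $\alpha$. The choice $\rho=0$ gives the classical scan. The excluded value $\rho=1$ corresponds to moving the penalty of MUSCLE to the log-likelihood scale.

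## 3 Statistical Properties

### 3.1 Limit law and phase transition

**Theorem 1** (Limit law). *Assume Model 1 and let $\alpha\in(0,1)$. Let $Y$ be the sum of $K+1$ independent copies of $N_\alpha$. Then MUSCLE satisfies, for every integer $k$,*
$$\mathbb P(\hat K_n-K\le k)\longrightarrow\mathbb P(Y\le k).$$

**Theorem 2** (Phase transition). *The function $\pi(\alpha)=\mathbb P(N_\alpha=\infty)$ is nondecreasing and tends to one as $\alpha\to1$. There is a constant $\alpha_c\in(0,1)$, independent of $\beta$, $F$ and $f$, such that under Model 1:*

1. *if $\alpha<\alpha_c$, then $\pi(\alpha)=0$ and $\hat K_n$ is bounded in probability;*
2. *if $\alpha>\alpha_c$, then $\pi(\alpha)>0$ and*
$$\lim_{k\to\infty}\lim_{n\to\infty}\mathbb P(\hat K_n>k)=1-(1-\pi(\alpha))^{K+1}.$$

The next two theorems show that both phases occur.

**Theorem 3** (Small levels). *There is $\alpha_0=\alpha_0(\beta)>0$ such that, for all $\alpha\le\alpha_0$, all $n$ and all $f,F$ in Model 1,*
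$$\mathbb E(\hat K_n-K)_+\le3\alpha(K+1).$$

**Theorem 4** (Large levels). *For every $\eta\in(0,1)$ there is $\alpha_\eta<1$ with the following property. If $\alpha>\alpha_\eta$, $f$ is constant, and the $\varepsilon_i$ are independent with $\mathbb P(\varepsilon_i\le0)=\beta$, then*
$$\liminf_{n\to\infty}\mathbb P\big(\hat K_n\ge n^{1-\eta}\big)\ge1-\eta.$$

Theorem 4 covers every noise distribution allowed by Liu and Li (2024).

### 3.2 Exact solution for weaker penalties

For $c>1$, let $\gamma(c)$ be the unique solution $\gamma\in(0,1)$ of
$$\sum_{k=1}^\infty\frac{c^k}{k!\,(k+\gamma)(k+\gamma-1)}=\frac1{\gamma(1-\gamma)},\tag{1}$$
and let $\omega(c)$ be the solution $\omega\in(0,1)$ of $\omega=e^{c(\omega-1)}$.

**Theorem 5** (Critical level and growth exponent). *Assume Model 1, let $\rho\in[0,1)$, and put $c=-\log(1-\alpha)$ and $r=K+1$. Then $\rho$-MUSCLE satisfies $\mathbb P(\hat K_n-K\le k)\to\mathbb P(Y\le k)$ for every integer $k$, where $Y\in\{0,1,\dots,\infty\}$ and*
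$$\mathbb P(Y=k)=\frac r{r+k}\,e^{-c(r+k)}\frac{(c(r+k))^k}{k!},\qquad k=0,1,\dots\tag{2}$$

1. *If $\alpha\le1-1/e$, then $\hat K_n$ is bounded in probability.*
2. *If $\alpha>1-1/e$, then $\mathbb E\hat K_n=n^{\gamma(c)+o(1)}$, and for $0<\eta<\gamma(c)$,*
$$\mathbb P\big(n^{\gamma(c)-\eta}\le\hat K_n\le n^{\gamma(c)+\eta}\big)\longrightarrow1-\omega(c)^{K+1}=\mathbb P(Y=\infty).$$

**Remark 1.** The law (2) is that of the number of descendants of $K+1$ individuals in a Galton–Watson process with Poisson$(c)$ offspring. Each new segment thus causes on average $c$ further change points. For $c<1$ the mean is $(K+1)c/(1-c)$, which is about $2.26$ for pure noise at $\alpha=0.5$. At $\alpha=0.9$ the growth exponent is about $0.51$.

### 3.3 Control of false positives

Following Li et al. (2016), an estimated change point $\hat\tau_i$ is a false discovery if $[(\hat\tau_{i-1}+\hat\tau_i)/2,(\hat\tau_i+\hat\tau_{i+1})/2)$ contains no true change point. Here $\hat\tau_0=0$ and $\hat\tau_{\hat K_n+1}=1$. With FD the number of false discoveries, the false discovery rate and the overestimation rate are
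$$\mathrm{FDR}=\mathbb E\frac{\mathrm{FD}}{\hat K_n+1},\qquad\mathrm{OER}=\mathbb E\frac{(\hat K_n-K)_+}{\max\{\hat K_n,1\}}.$$

**Corollary 6** (Limiting error rates). *In the setting of Theorem 1 or Theorem 5, with $\infty/\infty=1$,*
$$\mathrm{FDR}\to\mathbb E\frac Y{K+1+Y},\qquad\mathrm{OER}\to\mathbb E\frac Y{\max\{K+Y,1\}}.$$
*Above the critical level, both limits tend to one as $K\to\infty$. For $\rho$-MUSCLE with $\alpha\le1-1/e$, the limit of the FDR is $-\frac{K+1}{K+2}\log(1-\alpha)$.*

**Remark 2.** Theorems 2 and 5 of Liu and Li (2024) assert that $\mathbb P(\hat K_n\ge K+k)\le\alpha^k$, $\mathrm{FDR}\le\alpha$ and $\mathrm{OER}\le\alpha$ for all $\alpha\in(0,1)$. All three fail for $\alpha>\alpha_c$, the first already for $K=0$. Their proof ends each segment at the *last* index at which the test is passed, and treats the later observations as a fresh sample. Because acceptance is not inherited by subintervals, this index is not a stopping time.

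For large $K$ the first bound fails at every level. Indeed $\mathbb P(N_\alpha=0)<1$, since $B$ can have large increments of opposite signs on the two halves of $[0,1)$, and Theorem 1 gives $\mathbb P(\hat K_n>K)\to1-\mathbb P(N_\alpha=0)^{K+1}$. On the positive side, Theorem 3 yields $\mathrm{OER}\le3\alpha$ for $\alpha\le\alpha_0$ and every $n$.

## 4 Discussion

Minimizing the number of segments offsets the repeated use of a level $\alpha$ test only up to a critical level. Beyond it, noise can force arbitrarily many change points on every admissible segmentation. Change points that appear only when $\alpha$ is raised should be read with this in mind.

For the original penalty our description is less complete than Theorem 5. We have no numerical value of $\alpha_c$, and we do not claim that the levels $0.3$ and $0.5$ used in practice exceed it. The sample sizes required by the proof of Theorem 4 are very large. It also remains open whether $\pi(\alpha_c)=0$, and whether the growth is polynomial for every $\alpha>\alpha_c$.

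## References

Bertoin, J. (2006). *Random Fragmentation and Coagulation Processes*. Cambridge University Press.

Bickel, P. J. and Wichura, M. J. (1971). Convergence criteria for multiparameter stochastic processes and some applications. *Ann. Math. Statist.*, 42:1656–1670.

Chung, K. L., Erdős, P., and Sirao, T. (1959). On the Lipschitz's condition for Brownian motion. *J. Math. Soc. Japan*, 11:263–274.

Davis, L. and Walther, G. (2026). An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219.

Devroye, L. and Hamdan, J. (2022). Density estimation using cellular binary trees and an application to monotone densities. arXiv:2203.08006.

Dümbgen, L., Piterbarg, V. I., and Zholud, D. (2006). On the limit distribution of multiscale test statistics for nonparametric curve estimation. *Math. Methods Statist.*, 15:20–25.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.*, 29:124–152.

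Dwass, M. (1969). The total progeny in a branching process and a related random walk. *J. Appl. Probab.*, 6:682–686.

Finner, H. and Roters, M. (2002). Multiple hypotheses testing and expected number of type I errors. *Ann. Statist.*, 30:220–238.

Frick, K., Munk, A., and Sieling, H. (2014). Multiscale change point inference. *J. R. Stat. Soc. Ser. B*, 76:495–580.

Li, H., Munk, A., and Sieling, H. (2016). FDR-control in multiscale change-point segmentation. *Electron. J. Stat.*, 10:918–959.

Liu, Z. and Li, H. (2024). Multiscale quantile regression with local error control. arXiv:2403.11356, version dated March 2025.

Mandelbrot, B. B. (1972). Renewal sets and random cutouts. *Z. Wahrsch. Verw. Gebiete*, 22:145–157.

Rivera, C. and Walther, G. (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. *Scand. J. Stat.*, 40:752–769.

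Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, 48:139–145.

Runge, V., Kostic, A., Combeau, A., and Romano, G. (2026). Exact multiple change-point detection via smallest valid partitioning. arXiv:2602.04322.

Siegmund, D. and Venkatraman, E. S. (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. *Ann. Statist.*, 23:255–271.

Vanegas, L. J., Behr, M., and Munk, A. (2022). Multiscale quantile segmentation. *J. Amer. Statist. Assoc.*, 117:1384–1397.

Walther, G. and Perry, A. (2022). Calibrating the scan statistic: finite sample performance versus asymptotics. *J. R. Stat. Soc. Ser. B*, 84:1608–1639.

## A Proofs

### A.1 Technical results

The variables $\xi_i=F(\varepsilon_i)$ are i.i.d. uniform. Almost surely, on the $k$-th true segment, $\mathbf 1\{Z_i\le\theta\}=\mathbf 1\{\xi_i\le F(\theta-\theta_k)\}$ for all $\theta$. Put $\sigma^2=\beta(1-\beta)$ and $X_J=\sum_{i\in J}(W_i-\beta)$. Chernoff's bound, Pinsker's inequality and a Taylor expansion give
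$$\mathbb P(|R_J|>x)\le2e^{-x^2/2},\qquad|X_J|\le\tfrac12\sqrt{|J|}\,|R_J|,\qquad\Big|R_J-\frac{X_J}{\sigma\sqrt{|J|}}\Big|\lesssim\frac{X_J^2}{|J|^{3/2}}.\tag{3}$$

We say that an event has *cost at most $a$* on $[m]$ if it is contained in a union of events whose probabilities sum to at most $a$, each of which is determined by $X_J$ for one deterministic interval $J\subseteq[m]$.

**Lemma 7.** *For $t>0$ and integers $d\ge0$, let $u_j=t+\operatorname{pen}(2^j)$ and*
$$\Psi(t,d)=\sum_{j\ge d}3u_j^{12}\exp\big(-t^2/2-t\operatorname{pen}(2^j)\big).$$
*There is $C_0=C_0(\beta)$ such that, for every $m$, the following event has cost at most $\Psi(t,d)$: some $J\subseteq[m]$ with $|J|\le2^{-d}m$ satisfies $|R_J|>t+\operatorname{pen}(m/|J|)+C_0/u_d$.*

Clearly $\Psi(t,d)\to0$ as $d\to\infty$, and $\Psi(t,0)\to0$ as $t\to\infty$.

*Proof.* Let $g_j$ be the largest power of two not exceeding $\max\{1,2^{-j}m/u_j^6\}$. Let $\mathcal S_j$ consist of the intervals $(i,i']\subseteq[m]$ with $i,i'\in g_j\mathbb Z$ and length at most $2^{-j}m$. Then $\#\mathcal S_j\le2^{j+2}u_j^{12}$. By (3), the events $\{|R_J|>u_j\}$ for $J\in\mathcal S_j$ and $j\ge d$ have total probability at most $\Psi(t,d)$. Suppose that none occurs.

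Let $2^{-j-1}m<|J|\le2^{-j}m$ with $j\ge d$. If $g_j=1$ or $J$ is dyadic, then $J\in\mathcal S_j$, and so $|R_J|\le u_j\le t+\operatorname{pen}(m/|J|)$.

Otherwise $2\le g_j<2|J|/u_j^6$, so that $|J|>u_j^6\ge8$. Then $J$ is the disjoint union of some $J'\in\mathcal S_j$ with $|J'|\ge|J|/2$ and at most two dyadic intervals of each length $2^i<g_j$. By (3), the dyadic case and $m/g_j\le2^{j+1}u_j^6$,
$$|X_J-X_{J'}|\le\sum_{2^i<g_j}2^{i/2}\big(t+\operatorname{pen}(m/2^i)\big)\lesssim\sqrt{g_j}\,u_j\lesssim\sqrt{|J|}\,u_j^{-2}.$$
In particular $|X_J|$ and $|X_{J'}|$ are $O(u_j\sqrt{|J|})$, and the last error in (3) is $O(1/u_j)$ for both intervals. Hence $|R_J|\le|R_{J'}|+C_0/u_j\le u_j+C_0/u_d$. All constants depend only on $\beta$. ∎

The next two lemmas hold for both MUSCLE and $\rho$-MUSCLE. Let $\mu(m)=\mathbb E\Delta([m])$ for constant $f$. Deleting the first index of each true segment shows that
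$$\mathbb E(\hat K_n-K)_+\le(K+1)\max_{m\le n}\mu(m).\tag{4}$$

**Lemma 8.** *If $f$ is constant and $E$ has cost at most $a$ on $[m]$, then*
$$\mathbb E\big[\Delta([m])\mathbf 1_E\big]\le2\,\mathbb P(E)+3a\max_{m'\le m}\mu(m').$$

*Proof.* Deleting the two neighbours of $J$ leaves $J$ and two possibly empty intervals $J^-,J^+$. If the events $A_J$ cover $E$, then
$$\Delta([m])\mathbf 1_E\le2\cdot\mathbf 1_E+\sum_J\mathbf 1_{A_J}\big(\Delta(J^-)+\Delta(J)+\Delta(J^+)\big).$$
The value $\Delta(J)$ depends only on the ranks of the data within $J$ and on the $U_i$. The event $A_J$ depends only on the order statistics of the data within $J$. So $A_J$ is independent of all three terms, and the claim follows by taking expectations. ∎

From now on, $b=\lceil n^\nu\rceil$ for a fixed $\nu\in(0,1/4)$.

**Lemma 9.** *With high probability, the following holds. If an interval passes its test at $\theta$ and shares at least $b$ indices with the $k$-th true segment, then $|F(\theta-\theta_k)-\beta|\le b^{-1/3}$. Moreover, every admissible set has an element within $2b$ of each of $n\tau_1,\dots,n\tau_K$.*

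*Proof.* By (3) and a union bound over all intervals, the local quantiles are such that passing the test implies $L_J(\theta)\lesssim\log n$ for every subinterval $J$. Take $J$ of length $b$ in the $k$-th true segment. Pinsker's inequality gives $|\overline W_J(\theta)-\beta|\lesssim\sqrt{\log n/b}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p. $|\overline W_J(\theta)-F(\theta-\theta_k)|\le\sqrt{\log n/b}$ for all such $J$ and all $\theta$. This proves the first claim. The second follows because $F(\theta-\theta_{k-1})$ and $F(\theta-\theta_k)$ cannot both be close to $\beta$. ∎

We use the integral test of Chung et al. (1959). Let $\psi$ be positive, continuous and nondecreasing. Then the probability that $|z_J|\le\psi(1/|J|)$ for all sufficiently short $J\subseteq[0,1)$ is one if $\int^\infty\psi(x)^3e^{-\psi(x)^2/2}dx$ converges, and zero otherwise. For $T_\infty$, the absence of atoms below is due to Dümbgen et al. (2006).

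**Lemma 10.**

1. *Almost surely, for all $I$, $v$ and $t>0$, all sufficiently short $J$ contribute at most $t$ to $T_I^B(v)$.*
2. *For every $I$ and $A\ge1$, there are almost surely $J^+,J^-\subseteq I$ with $\pm z_{J^\pm}>\operatorname{pen}(A/|J^\pm|)$.*
3. *The infimum defining $Q_k$ is attained, $0<Q_k\le T_\infty<\infty$ almost surely, and $Q_k$ and $T_\infty$ have no atoms.*
4. *The distribution function of $T_\infty$ is strictly increasing on $[0,\infty)$. In particular, $q_\alpha\downarrow0$ as $\alpha\uparrow1$.*

*Proof.* 1. Apply the integral test to $\psi(x)=t/2+\operatorname{pen}(x)$. The terms $|v|\sqrt{|J|}$ and $\operatorname{pen}(1/|J|)-\operatorname{pen}(|I|/|J|)$ vanish as $|J|\to0$.

2. Let $p$ be the probability that, for every $A$, the interval $I$ contains arbitrarily short $J$ with $z_J>\operatorname{pen}(A/|J|)$. By scaling, $p$ does not depend on $I$. The integral diverges for $\psi(x)=\operatorname{pen}(Ax)$, so $p\ge1/2$ by symmetry. Halving $I$ gives $1-p\le(1-p)^2$. Hence $p=1$, and likewise for the other sign.

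3. Finiteness follows from part 1. Along a minimizing sequence, let the endpoints converge and discard the pieces whose length vanishes. The slopes of the other pieces are bounded, as one sees by taking $J=I_j$. Their limit points attain the infimum by lower semicontinuity. The same argument shows that $Q_k$ is a lower semicontinuous, hence measurable, function of the path.

Some piece of the minimizing partition contains a cell of the grid of mesh $1/(2k+2)$. Apply part 2 with $A=1$ to all cells. Testing $J^+$ for a nonnegative slope and $J^-$ for a negative one gives $Q_k>0$.

Now fix $q>0$ and consider a path with $Q_k=q$, attained by $(I_j,v_j)$. Choose $h$ such that intervals with $|J|\le h$ contribute at most $q/2$. Let $B^d$ be the linear interpolation of $B$ on the grid $2^{-d}\mathbb Z$, and choose $d$ with $2\|B-B^d\|_\infty\le\sqrt h$. For $s\in(0,1)$, consider the path
$$B-sB^d=(1-s)B+s(B-B^d)$$
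with slopes $(1-s)v_j$. Since $\operatorname{pen}\ge\sqrt2$, intervals with $|J|>h$ contribute at most $q-s(q+\sqrt2-1)$. The others contribute at most $q/2+O(s)$, because $B^d$ is Lipschitz. Thus $Q_k(B-sB^d)<q$ for all small $s>0$.

For fixed $d$, write $B^d=\varrho H$, where $\varrho$ is the Euclidean norm of the vector of grid increments. Then $\varrho$ has a density and is independent of $(H,B-B^d)$. Given the latter pair, only countably many $\varrho$ satisfy $Q_k=q$ while $Q_k<q$ on a left neighbourhood of $\varrho$. A union over $d$ gives $\mathbb P(Q_k=q)=0$. The same argument with slope zero applies to $T_\infty$.

4. Let $q>0$. For small $h$, the event that all $J$ with $|J|\le h$ contribute at most $q$ has positive probability. So does the event $\|B\|_\infty\le\sqrt h/2$. Both are closed, convex and symmetric. By the Gaussian correlation inequality (Royen, 2014), the probability of their intersection is at least the product of their probabilities. Hence $\mathbb P(T_\infty\le q)>0$.

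As $T_\infty$ is a convex function of the path and Gaussian measures are log-concave, $\log\mathbb P(T_\infty\le q)$ is concave on $(0,\infty)$. It is negative and tends to zero, so it is strictly increasing. ∎

### A.2 Proofs of Theorems 1–4

*Proof of Theorem 1.* The process $\mathbb G_n(t,p)=n^{-1/2}\sum_{i\le nt}(\mathbf 1\{\xi_i\le p\}-p)$ converges weakly to a Kiefer process $\mathbb G$, which has continuous paths (Bickel and Wichura, 1971). By Skorokhod's representation we may assume uniform convergence almost surely. Put $B=\mathbb G(\cdot,\beta)/\sigma$.

Write $R_J[v]$ for the statistic computed from $\mathbf 1\{\xi_i\le\beta+\sigma v/\sqrt n\}$. If $v_n\to v\in\mathbb R$, then (3) gives, for every $h>0$,
$$\max_{|J|\ge hn}\Big|R_J[v_n]-z_{J/n}-v\sqrt{|J|/n}\Big|\to0,\tag{5}$$
where $J/n$ is the rescaled interval. If $|v_n|\to\infty$, then $\min_{|J|\ge hn}|R_J[v_n]|\to\infty$.

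*Quantiles.* For $q>0$, (5) gives $\limsup\mathbb P(T_{[n]}\le q)\le\mathbb P(T_\infty\le q)$. Together with Lemma 7, it also gives $\liminf\mathbb P(T_{[n]}\le q)\ge\mathbb P(T_\infty<q)-\Psi(q/2,d)$ for all large $d$. By Lemma 10,
$$q_\alpha(m)\to q_\alpha>0\qquad(m\to\infty).\tag{6}$$

Let $N_j$ be defined like $N_\alpha$, but from partitions of $[\tau_j,\tau_{j+1})$. By Brownian scaling, $N_0,\dots,N_K$ are independent copies of $N_\alpha$. Let $Y$ be their sum.

*Lower bound.* Fix an outcome and a subsequence along which $\hat K_n$ equals a constant $k'$. Along a further subsequence, the rescaled estimated change points converge. The limit intervals of positive length form a partition of $[0,1)$ into at most $k'+1$ pieces.

Let $I$ be such a piece and $\theta^{(n)}$ the value fitted on the corresponding run. If $I$ overlaps the $j$-th true segment, then $v_n=\sqrt n\,(F(\theta^{(n)}-\theta_j)-\beta)/\sigma$ must stay bounded. This is impossible for two adjacent values of $j$, so $I$ lies in one true segment. Take a limit point $v$ of $v_n$. Applying (5) and (6) to each $J$ in the interior of $I$ yields $T_I^B(v)\le q_\alpha$. The $j$-th true segment therefore contains at least $N_j+1$ pieces. Thus $\liminf(\hat K_n-K)\ge Y$ almost surely, and Fatou's lemma gives
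$$\limsup\mathbb P(\hat K_n-K\le k)\le\mathbb P(Y\le k).$$

*Upper bound.* Fix $\eta>0$. By Lemma 10(3), there are $\delta>0$ and $A<\infty$ for which the following has probability at least $\mathbb P(Y\le k)-\eta$. The true partition has a refinement with at most $k$ further points, in which every piece $I$ is longer than $2\delta$ and satisfies $T_I^B(v)<q_\alpha$ for some $|v|\le A$.

On this event, delete the index $\lceil nx\rceil+1$ for each interior partition point $x$. On each run choose $\theta$ with $F(\theta-\theta_j)=\beta+\sigma v/\sqrt n$. For fixed $d$ and large $n$, all $J$ with $|J|>2^{-d}n$ satisfy their constraints by (5) and (6).

For the shorter $J$, put $t=q_\alpha/4$. Take $d$ so large that $C_0/u_d\le t$ and $\operatorname{pen}(n/|J|)\le\operatorname{pen}(\delta n/|J|)+t$ whenever $|J|\le2^{-d}n$. By monotonicity, $|R_J[v]|\le\max\{|R_J[A]|,|R_J[-A]|\}$. The likelihood ratio of $n$ Bernoulli$(\beta\pm\sigma A/\sqrt n)$ variables with respect to Bernoulli$(\beta)$ has second moment $(1+A^2/n)^n\le e^{A^2}$. By Lemma 7 and the Cauchy–Schwarz inequality, all short $J$ contribute at most $3t<q_\alpha$, except with probability $2(e^{A^2}\Psi(t,d))^{1/2}$. Letting $n\to\infty$, $d\to\infty$ and $\eta\to0$ gives $\liminf\mathbb P(\hat K_n-K\le k)\ge\mathbb P(Y\le k)$. ∎

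*Proof of Theorem 2.* The variable $N_\alpha$ is nondecreasing in $\alpha$. Put $\alpha_c=\sup\{\alpha:\pi(\alpha)=0\}$, which is defined in terms of $B$ alone. By Theorems 1 and 3, $\pi(\alpha)=0$ for small $\alpha$. By Theorems 1 and 4, $\pi(\alpha)\ge1-\eta$ for $\alpha>\alpha_\eta$. Hence $0<\alpha_c<1$, and the remaining claims follow from Theorem 1. ∎

*Proof of Theorem 3.* Choose $t$ with $\Psi(t,0)\le1/9$. By Lemma 7, $\{T_{[m]}>t+C_0\}$ has cost at most $1/9$. By the central limit theorem for $R_{[m]}$, this event has probability at least some $a>0$ for all $m\ge m_0$. Take $\alpha_0<\min\{a,\beta^{m_0},(1-\beta)^{m_0}\}$ and $\alpha\le\alpha_0$.

The event $E_m=\{T_{[m]}>q_\alpha(m)\}$ is then empty for $m<m_0$, and contained in $\{T_{[m]}>t+C_0\}$ for $m\ge m_0$. For constant $f$, we have $\Delta([m])=0$ outside $E_m$. By Lemma 8, the finite number $\bar\mu=\max_{m\le n}\mu(m)$ satisfies $\bar\mu\le2\alpha+\bar\mu/3$. So $\bar\mu\le3\alpha$, and (4) concludes the proof. ∎

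*Proof of Theorem 4.* Put $p=1-\eta/8$. Choose $M\ge3$ so large that $\ell=2M+1$ satisfies $\log(pM)/\log\ell>1-\eta$. Call an index interval $C$ *blocking* if it contains intervals $J^+,J^-$ with
$$\pm R_{J^\pm}>t+\operatorname{pen}\big(\ell^2|C|/|J^\pm|\big).$$
By Lemma 10(2), Donsker's theorem and (3), we can choose $t=t(\eta)>0$ such that every sufficiently long $C$ is blocking with probability at least $1-(1-p)/(M+1)$.

Let $\alpha_\eta=\mathbb P(T_\infty>t)$, which is less than one by Lemma 10(4). For $\alpha>\alpha_\eta$, (6) gives $q_\alpha(m)\le t$ for all large $m$. Fix $d_0$ such that both statements hold for lengths at least $\ell^{d_0}$.

If $C$ is blocking and $|C|\ge\ell^{d_0}$, then no interval $I\supseteq C$ with $|I|\le\ell^2|C|$ is feasible. Indeed, by monotonicity of $R_J(\theta)$, the interval $J^+$ rejects every $\theta\ge\theta_0$ and $J^-$ rejects every $\theta\le\theta_0$.

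We build a tree of intervals. Its root is a subinterval of $\{2,\dots,n\}$ of length $\ell^d$, where $\ell^d\le n-1<\ell^{d+1}$. Each node of length greater than $\ell^{d_0}$ is divided into $\ell$ equal cells. The $M$ cells in even positions are its children. The node is *open* if its $M+1$ cells in odd positions are all blocking. The odd cells of different nodes are disjoint, so nodes are open independently, each with probability at least $p$.

Call a node $P$ *exposed* if every feasible interval meeting $P$ has length at most $\ell|P|$. The root is exposed. If $P$ is exposed and open, no feasible interval contains one of its odd cells. A feasible interval that meets a child is then confined to that child and the two adjacent cells. So all children of $P$ are exposed.

The number $\zeta$ of exposed nodes in generation $g=d-d_0$ thus dominates the $g$-th generation of a Galton–Watson process with offspring $M\cdot\mathrm{Bernoulli}(p)$. Divided by $(pM)^g$, that generation has mean one and variance at most $M(1-p)/(pM-1)\le2(1-p)$. By Chebyshev's inequality, $\zeta\ge(pM)^g/2$ with probability at least $1-\eta$.

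Each of the $\zeta\ell^{d_0}$ indices in these nodes is either deleted or lies in a feasible run of length at most $\ell^{d_0+1}$. Hence $\hat K_n+1\ge\zeta/(\ell+1)$. Since $(pM)^g\gtrsim n^{\log(pM)/\log\ell}$, the claim follows. ∎

### A.3 Proofs of Theorem 5 and Corollary 6

We first solve a continuous model. Let $\Pi$ be a Poisson process of unit intensity on $(0,1)\times(0,\infty)$, and let $a>0$. The fragmentation $\mathcal F(a)$ starts from a division of $(0,1)$ into $r$ open intervals, called pieces. To process a piece $P$, consider the lowest point of $\Pi$ above $P$. If its height is less than $a/|P|$, cut $P$ at its abscissa into two children. Otherwise $P$ is final. Pieces are processed generation by generation. Let $Y_a$ be the total number of cuts, and $Y_a(\delta)$ the number made in pieces of length at least $\delta$.

**Lemma 11.** *The variable $Y_a$ has the law (2) with $c=a$. It is almost surely finite for $a\le1$, and $\mathbb P(Y_a<\infty)=\omega(a)^r$ for $a>1$. For $a>1$, the root $\gamma(a)$ is unique and continuous in $a$, and:*

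1. *if $s>\gamma(a)$, then $\mathbb E\sum_P|P|^s<\infty$, where the sum is over all pieces ever created;*
2. *if $0<s<\gamma(a)$, then $\liminf_{\delta\to0}\mathbb P(Y_a(\delta)\ge\delta^{-s})\ge\mathbb P(Y_a=\infty)$.*

*Proof.* After $j$ cuts, let $A_j$ be the closure of the union of the rectangles $P\times(0,a/|P|)$ over the current pieces. It has area $a(r+j)$, contains $A_{j-1}$, and is determined by $\Pi\cap A_{j-1}$. Each cut therefore reveals an independent Poisson$(a)$ number of new points. The process ends at the first $j$ with $\Pi(A_j)=j$. So $r+Y_a$ is the first time at which a random walk with steps $\mathrm{Poisson}(a)-1$ hits $-r$.

This time is distributed as the total size of a Poisson$(a)$ Galton–Watson process with $r$ ancestors. It equals $r+k$ with probability $\frac r{r+k}\mathbb P(\mathrm{Poisson}(a(r+k))=k)$ (Dwass, 1969). The claims about $Y_a$ follow.

Let $a>1$. Equation (1) can be written as
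$$\frac{1-a}\gamma+\frac1{1-\gamma}+\frac a{1+\gamma}=\sum_{k\ge2}\frac{a^k}{k!\,(k+\gamma)(k+\gamma-1)}.$$
On $(0,1)$, the left side has positive derivative and runs from $-\infty$ to $\infty$, while the right side decreases. So there is a unique root $\gamma=\gamma(a)$, and it is continuous in $a$.

Define the *type* $y_P\in[0,a)$ of a piece as $|P|$ times the height of the point that created it, with $y_P=0$ initially. Given one generation, its pieces evolve independently as follows. Let $x$ be $y_P$ plus a standard exponential variable. If $x<a$, then $P$ splits into proportions $V$ and $1-V$, with $V$ uniform, and the children have types $Vx$ and $(1-V)x$. Put
$$\phi_a(y)=1-\gamma(1-\gamma)\sum_{k\ge1}\frac{y^k}{k!\,(k+\gamma)(k+\gamma-1)}.$$
This function decreases from $\phi_a(0)=1$ to $\phi_a(a)=0$. Comparing coefficients gives $\phi_a'(y)=\phi_a(y)-2\int_0^1v^\gamma\phi_a(vy)\,dv$, and hence
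$$\phi_a(y)=\int_y^ae^{y-x}\,2\int_0^1v^\gamma\phi_a(vx)\,dv\,dx.\tag{7}$$
Thus the weight $|P|^\gamma\phi_a(y_P)$ of a piece equals the expected total weight of its children.

For part 1, choose $a'>a$ with $\gamma(a')<s$. On $[0,a]$, the function $\phi_{a'}$ lies between two positive constants. So there is $\kappa<1$ with
$$\int_0^1v^s\phi_{a'}(vx)\,dv\le\kappa\int_0^1v^{\gamma(a')}\phi_{a'}(vx)\,dv\qquad(0\le x\le a).$$
By (7) for $a'$, the expected sum of $|P|^s\phi_{a'}(y_P)$ shrinks by the factor $\kappa$ in each generation. This proves part 1, uniformly in the initial types.

For part 2, start from a piece of length one and type $y\le a/2$, and stop pieces once they are shorter than $\delta$. This process terminates, since it uses only points of height less than $a/\delta$. The total weight $M_\delta$ of the stopped pieces is the final value of a martingale, in which processing $P$ contributes an increment of size at most $2|P|^\gamma$. By part 1 with $s=2\gamma$, it is bounded in $L^2$ uniformly in $\delta$ and $y$. Its mean is at least $\phi_a(a/2)$. The Paley–Zygmund inequality gives $\mathbb P(M_\delta\ge\phi_a(a/2)/2)\ge p_0>0$. There are at least $M_\delta\delta^{-\gamma}$ stopped pieces, and each cut creates at most two.

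Return to $\mathcal F(a)$, and let $\zeta_g$ be the size of generation $g\ge1$. At least half of its pieces have type at most $a/2$. By scaling and conditional independence,
$$\liminf_{\delta\to0}\mathbb P(Y_a(\delta)\ge\delta^{-s})\ge1-\mathbb E(1-p_0)^{\zeta_g/2}.$$
A generation of size $\zeta$ has no children with conditional probability at least $e^{-a\zeta}$. So $\zeta_g\to\infty$ almost surely on $\{Y_a=\infty\}$, and part 2 follows as $g\to\infty$. ∎

We now connect $\rho$-MUSCLE to this model. Put $S_J(\theta)=L_J(\theta)+\rho\log|J|+U_{\min J}$. An interval $I$ passes its test at $\theta$ if and only if $\max_{J\subseteq I}S_J(\theta)\le y(|I|)$, where $y(m)$ is nondecreasing and
$$\mathbb P\Big(\max_{J\subseteq[m]}S_J\le y(m)\Big)=1-\alpha=e^{-c}.\tag{8}$$
Call $J$ an *$m$-alarm* if $S_J>y(m)$. It is *short* if $|J|\le w=b^{1/4}$. It is *stable* if it is short and $|\xi_i-\beta|>b^{-1/3}$ for all $i\in J$. The intervals $((j-1)b,jb]$ are called *blocks*.

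**Lemma 12.** *Fix $\delta\in(0,1]$. The following hold uniformly in $b^2\le m\le n$ and $m\le m'\le m/\delta$.*

1. *Outside an event of cost $o(1)$, every $m$-alarm in $[m']$ is short, lies in a block contained in $[m']$, and avoids any prescribed set of $O(b)$ indices.*
2. *A given block contains an $m$-alarm with probability $(1+o(1))cb/m$. The same is true for stable $m$-alarms.*

*Proof.* A stretch of $l=\lfloor y(m)/\log(1/\beta)\rfloor+1$ ones is an $m$-alarm, and it has probability at least $\beta e^{-y(m)}$. Using disjoint stretches in (8) gives $\lfloor m/l\rfloor\beta e^{-y(m)}\le c$. If $y(m)\le\log m$, then $l\lesssim\log m$. So in either case
$$e^{-y(m)}\lesssim(\log m)/m.\tag{9}$$

Apply Lemma 7 on $[m']$ with $t=(\log n)^{1/4}$ and $d=0$. Outside an event of cost $o(1)$, we have $L_J\le\log(m/|J|)+o(\log n)$ for all $J$. For $|J|>w$, this and (9) give
$$S_J\le\log m-(1-\rho)\log w+o(\log n)<y(m).$$

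A short $J$ can be an $m$-alarm only if $L_J>y(m)-\log w-1$. By (3) and (9), this has probability $O(w\log n/m)$. Each index lies in at most $w^2$ short intervals. The block endpoints, the incomplete last block and the prescribed set together contain $O(m/b)$ indices. The cost of a short alarm meeting them is $O(w^3\log n/b)=o(1)$. This proves part 1.

Let $p$ be the probability that a given block contains an $m$-alarm, or alternatively a short $m$-alarm. In both cases, part 1 and (8) give $(1-p)^{\lfloor m/b\rfloor}=e^{-c}+o(1)$. Hence $p=(1+o(1))cb/m$. Given all $(W_i,U_i)$, each $\xi_i$ is uniform on $[0,\beta]$ or on $(\beta,1]$. So the first short alarm in a block fails to be stable with conditional probability $O(wb^{-1/3})=o(1)$. ∎

*Proof of Theorem 5.* Identify index $i$ with $[(i-1)/n,i/n)$. For a block $C\subseteq[n]$, let $V_C$ be the height of the lowest point of $\Pi$ above $C$. The $V_C$ are independent and exponential with rate $b/n$. The events that $C$ contains an $m$-alarm decrease with $m$. By Lemma 12(2), we can therefore generate the noise and the $U_i$ in each block from $V_C$ and independent randomness, in such a way that for all $b^2\le m\le n$,
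$$C\text{ contains an }m\text{-alarm}\iff V_C\le v_n(m),\qquad v_n(m)=(1+o(1))\,cn/m,\tag{10}$$
with $o(1)$ uniform in $m$. The same construction is possible for stable alarms.

*Step 1: lower bounds.* Use (10) for stable alarms and fix $a<c$. Run $\mathcal F(a)$ from the true segments, processing only pieces of length at least $\delta_n=b^2/n$. Work on the event of Lemma 9. Let $D$ be admissible and put $\bar D=D\cup\{1,n+1\}$. We claim that, for large $n$, $\bar D$ has an element within $4b$ of $nx$ for every endpoint $x$ of a piece.

For the initial endpoints this follows from Lemma 9. Suppose that it holds for the endpoints of $P$ but fails for the point $x$ at which $P$ is cut. Then the run $I$ around $nx$ contains the block $C$ of $x$, and $C$ lies in one true segment. Moreover,
$$|I|\le m:=\min\{n,\lceil n|P|\rceil+8b\}.$$
Since $V_C<a/|P|<v_n(m)$, the block $C$ contains a stable $m$-alarm $J$. Let $I$ pass its test at $\theta$. By Lemma 9 and stability, $S_J(\theta)=S_J>y(m)\ge y(|I|)$. This contradiction proves the claim.

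Any fixed number of cuts of $\mathcal F(a)$ occur at distinct points and in pieces of positive length. Hence $\liminf\mathbb P(\hat K_n-K\ge k)\ge\mathbb P(Y_a\ge k)$ for every $k$.

All cuts made above use points of height less than $a/\delta_n$. With high probability, no window of length $\delta_n$ holds more than $\log n$ such points. Thus $\hat K_n+2\ge Y_a(\delta_n)/\log n$ w.h.p. If $c>1$, apply Lemma 11(2) and let $\nu\downarrow0$ and $a\uparrow c$. For $0<\eta<\gamma(c)$ this gives
$$\liminf\mathbb P\big(\hat K_n\ge n^{\gamma(c)-\eta}\big)\ge1-\omega(c)^r.\tag{11}$$

*Step 2: the limit law.* Use (10) for all alarms. Fix $a>c$ and $\delta\in(0,1/2)$, and put $m=\lceil\delta n\rceil$. By Lemma 12(1), w.h.p. every $m$-alarm lies in a block that contains neither a true change point nor the first index of a true segment.

The earliest right endpoint of an alarm in a block is a stopping time. The probability that some block contains two disjoint $m$-alarms is therefore $O((n/b)(b/n)^2)=o(1)$. Intervals that intersect pairwise have a common point. So w.h.p. each block has an index that belongs to all its $m$-alarms.

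Suppose that $\mathcal F(a)$, started from the true segments, ends with all pieces longer than $2\delta$. Delete the first index of each true segment, and such a common index in each block that contains a cut. Each remaining run $I$ corresponds to a final piece $P$ and has length $n|P|+O(b)\ge m$. An $|I|$-alarm in $I$ would lie in a block $C$ without a cut, hence inside $P$. Then $V_C\le v_n(|I|)<a/|P|$, which is impossible since $P$ is final. So all runs are feasible and $\hat K_n\le K+Y_a$.

Letting $\delta\to0$ gives $\liminf\mathbb P(\hat K_n-K\le k)\ge\mathbb P(Y_a\le k)$. Together with Step 1 and the continuity of (2) in $c$, this proves the limit law. Part 1 of the theorem follows from Lemma 11.

*Step 3: the upper bound on the exponent.* Let $c>1$ and $s>\gamma(c)$. We show that $H_n=\max_{1\le m\le n}\mu(m)/m^s$ is bounded. Take $f$ constant, $\nu<s$, and $a>c$ with $\gamma(a)<s$. Start $\mathcal F(a)$ from $(0,1)$. By Lemma 11(1), we can fix $\delta\in(0,1/2)$ with
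$$e^a\,\mathbb E\sum_{|P|<2\delta}|P|^s\le\tfrac14.$$
Use (10) for all alarms, and stop pieces once they are shorter than $2\delta$. The expected number of cuts is at most $a/(2\delta)$. For each final or stopped piece $P$, let $I_P$ be the union of the blocks inside $P$. The expected number of indices outside all $I_P$ is $O(b)$.

Let $E$ be the event that some $\lceil\delta n\rceil$-alarm in $[n]$ is not contained in a block. It has cost $o(1)$ by Lemma 12(1). Outside $E$, the interval $I_P$ is feasible for every final $P$, as in Step 2.

Now condition on the stopped fragmentation. Above a stopped piece $P$, the process $\Pi$ is Poisson conditioned to have no point in a rectangle of area $y_P<a$. That condition has probability at least $e^{-a}$. So the conditional mean of $\Delta(I_P)$ is at most $e^a\mu(|I_P|)\le e^aH_n(n|P|)^s$. Treating the event $E$ with Lemma 8, we obtain
$$\mu(n)\le O(b)+\tfrac14H_nn^s+o(1)\,(2+3H_nn^s).$$
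For large $n$ this gives $\mu(n)/n^s\le1+H_n/2$, and hence $H_n\le\max\{H_{n-1},2\}$. So $H_n$ is bounded.

By (4), $\mathbb E\hat K_n\lesssim n^s$ for every $s>\gamma(c)$ and every fixed $f$. Part 2 now follows from Markov's inequality, (11) and the limit law. ∎

*Proof of Corollary 6.* The intervals that define false discoveries are the Voronoi cells of the $\hat\tau_i$ within the set $\{0,\hat\tau_1,\dots,\hat\tau_{\hat K_n},1\}$. By Lemma 9, w.h.p. every true change point is within $o(1)$ of an estimated one. The true change points then lie in $K$ different cells, and $\mathrm{FD}=\hat K_n-K$. Both ratios are thus w.h.p. bounded functions of $\hat K_n-K$ that tend to one at infinity, and the two limits follow. Each is at least $\mathbb P(Y=\infty)$, which tends to one as $K\to\infty$ above the critical level.

Finally, write $p_r(k)$ for the right side of (2). For $k\ge1$,
$$\frac k{r+k}\,p_r(k)=\frac{cr}{r+1}\,p_{r+1}(k-1).$$
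If $c\le1$, then $p_{r+1}$ sums to one, and so $\mathbb E[Y/(r+Y)]=cr/(r+1)$. ∎
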